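# Two Hops Are Enough: Local Link Classification in Signed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far from an edge a classifier must read labels in order to predict its sign nearly as well as the best possible pair of node scores. The network is arbitrary, its topology is known, and its signs are adversarial. We show that two hops are enough. On every network with $n$ nodes, a classifier that asks $n^{1+o(1)}$ non-adaptive queries makes at most twice as many mistakes as the best scores, plus a vanishing fraction of the edges. Each node consults only its own labels, the unpleasantness of its neighbours, and coordinates computed from the unlabeled graph. The result is sharp in several ways. One hop gives no finite factor, no constant number of hops improves the factor two, and linearly many queries do not suffice. If the topology too is seen only locally, prediction can be no better than chance.

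## 1 Introduction

The links of many online communities carry a sign: members vote for or against each other, or declare trust or distrust. It is usually easier to learn who interacts with whom than to learn these signs. In link classification the whole directed graph is therefore given, a few signs are revealed, and the others must be predicted.

Le Falher and Vitale [12] showed that two simple features do this well. The *trollness* $t(i)$ of a node is the fraction of its outgoing edges that are negative, and its *unpleasantness* $u(i)$ is the same fraction for its ingoing edges. Their best method classifies $i\to j$ by thresholding an estimate of $t(i)+u(j)$. Much of its appeal lies in the fact that these features are local.

Their analysis covers one feature at a time, and there locality costs nothing: the best rule that looks only at the source of an edge is a majority vote at that source. The natural benchmark for two features is the best rule that adds a score of the source to a score of the target. Such scores need not resemble $t$ and $u$, since a kind user who meets only unpleasant people has high trollness. To correct for this one must judge her neighbours, which seems to require judging theirs, and so on. *How far away must one read labels in order to compete with the best pair of scores?*

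We show that the regress stops after two steps, on every graph. Suppose that $n^{1+\alpha}$ labels may be queried, with $0<\alpha<1$, and that an arbitrarily small fraction of the edges may be sacrificed. The best achievable ratio between the mistakes of the classifier and those of the optimal scores is as follows.

| Labels read within distance $r$ | Optimal ratio |
|---|---|
| $r=1$ | $\infty$ |
| $2\le r<\frac1{2\alpha}-1$ | exactly $2$ |
| $r\ge \frac2\alpha+1$ | $1$ |

The middle row is our main result, and it is attained in polynomial time. It holds even when every two-hop neighbourhood is a tree. It also depends on knowing the topology: distant labels can be ignored, but distant unlabeled edges cannot.

The proof has two steps. First, the sign of $i\to j$ is well predicted by comparing $u(j)$ with the rank of $i$ among the in-neighbours of $j$. Second, the edges of any graph can be divided into pieces on which this unknown rank is nearly a linear function of a few known coordinates of $j$. Node $i$ can learn such a function from its own labels.

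## 2 Related Work

For one feature, [12] proves a mistake bound of $2\Psi_{\rm out}$ with $n$ queries, and a bound approaching $\Psi_{\rm out}$ with logarithmically more. Here $\Psi_{\rm out}$ counts the edges that disagree with the majority sign of their source. That paper names a two-feature measure $\Psi_{t,u}$ but does not define or analyse it. Le Falher, Cesa-Bianchi, Gentile and Vitale [11] justify a two-feature rule under a generative model. Their adversarial bound, which is online, competes with the better single feature. Other methods use triads [13], or multiply signs along paths to compete with a two-clustering [4]. We know of no earlier local classifier with an adversarial guarantee against the best pair of scores on arbitrary graphs.

Without locality the problem is understood up to logarithmic factors. The online gambling algorithm of Hazan, Kale and Shalev-Shwartz [9] gives ratio $1$ and additive error $\varepsilon|E|$ from $O(n\log^3 n/\varepsilon^2)$ labels, but each prediction depends on labels throughout the graph. Ball growing [3] makes learning local at radius $O(1/\alpha)$, as recorded in Fact 2. We reduce this radius to two, independently of $\alpha$, and determine the exact price. Our model, with known topology and local inputs, resembles the supported model of distributed computing [14].

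Several earlier ideas enter the proofs. Fact 1 is a relative of the theorem that ordering a tournament by wins approximates its best ranking [5]. Lemma 1 adapts the argument of Arora, Barak and Steurer [2], who partition the vertices of a graph so that few eigenvalues remain near $1$. We partition the edges and control all singular values that are not near $0$. For this we use density-maximal subgraphs, as in [15], and a heat kernel estimate in the style of [8]. We also use $L_1$ polynomial regression [10] and the classical use of graph covers against local algorithms [1].

## 3 Preliminaries and basic notation

Let $G(V,E)$ be a simple directed graph with $n=|V|$ and labels $y_{i\to j}\in\{-1,+1\}$. We assume that $n$ is large, and set $L=\lceil\log_2 n\rceil+1$ and $\operatorname{sgn}(0)=+1$. A *score rule* assigns real numbers $a_i,b_i$ to each node $i$, and labels $i\to j$ negative exactly when $a_i+b_j>0$.

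An *active algorithm* $A$ sees $G$ and selects at most $Q$ edges, possibly at random. It then receives their labels and predicts the others. We write $m_A$ for its number of mistakes.

Distances between edges are measured in the line graph, ignoring directions, so edges sharing an endpoint are at distance one. An algorithm has *radius* $r$ if its prediction for $e$ is determined by $G$, its random bits, and the queried labels within distance $r$ of $e$. It is also *blind* if the decision to query $e$ and the prediction for $e$ depend on $G$ only through $n$ and the edges within distance $r$ of $e$, including the names of their endpoints. The rules of [12] have radius one, apart from one global threshold.

We split every node into a *source* copy and a *target* copy, which makes $G$ bipartite. A *piece* is a nonempty set $H\subseteq E$, viewed as a bipartite graph on the $\nu(H)$ copies that it touches. Inside a piece, $d(j)$ is the degree of target $j$, and $u(j)$ is the fraction of these $d(j)$ edges that are negative. We write $\mathbb E_H$ for the average over a uniform edge of $H$. Norms of functions on the sources or on the targets are $L_2$ norms with respect to $\mathbb E_H$.

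## 4 Link classification using unpleasantness and topology

### 4.1 Predicting from ranks

Fix a piece $H$ and a score rule $y^*$. Order the sources by decreasing $a_i$, breaking ties arbitrarily. Let $f_i$ be the indicator of the sources up to and including $i$. For a function $f$ on the sources, let $Pf(j)$ be its average over the in-neighbours of $j$ in $H$. Define

$$\kappa(i,j)=Pf_i(j),\qquad M(i,j)=\kappa(i,j)-u(j)-\frac1{2d(j)}.$$

Thus $\kappa(i,j)$ is the relative rank of $i$ among the in-neighbours of $j$. The rule $\operatorname{sgn}M$ attributes the negative edges entering $j$ to the worst trolls among them.

**Fact 1.** *(i) The rule $\operatorname{sgn}M$ mislabels at most twice as many edges of $H$ as $y^*$. (ii) For every target $j$ and $\delta\ge0$, at most a fraction $4\delta$ of the edges entering $j$ have $|M|\le\delta$.*

On a complete bipartite graph $\kappa(i,j)$ does not depend on $j$, so each source only needs a personal threshold on unpleasantness. In general, $\kappa(i,\cdot)$ is an unknown function.

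### 4.2 Replacing ranks by spectral coordinates

Write the singular value decomposition of $P$ as $Pf=\sum_s\sigma_s\langle f,\phi_s\rangle\psi_s$. Here $\sigma_s\le 1$, the $\phi_s$ are orthonormal on the sources, and the $\psi_s$ are orthonormal on the targets. Let $P_\rho$ keep only the terms with $\sigma_s>\rho$. None of these objects depends on the labels.

**Lemma 1.** *Let $0<\beta<1$ and $K=3\lceil(4/\beta)\ln\ln(2n^2)\rceil$. In time polynomial in $n$ and $1/\beta$, one can partition $E$ into pieces such that*

$$\sum_H\nu(H)\le 2n|E|^\beta/\beta$$

*and, for every $0<\rho\le e^{-3}$, each piece has at most $\rho^{-K}$ singular values larger than $\rho$.*

The large singular values describe all ranks simultaneously.

**Lemma 2.** *Let $\Delta_\rho(j)=\max_i|\kappa(i,j)-P_\rho f_i(j)|$. Then $\mathbb E_H\Delta_\rho\le L\rho$.*

### 4.3 Active learning algorithms

Our algorithms have parameters $\beta$, $\rho$ and $k$. They compute the partition of Lemma 1 and treat each piece separately.

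1. Every source and every target independently draws $k$ of its edges, uniformly with replacement. These edges are queried.
2. Every target $j$ computes the fraction $\widehat u(j)$ of negative labels among its own draws, and sets $v(j)=\widehat u(j)+1/(2d(j))$.
3. Every source fits a rule to its own draws and uses it on its outgoing edges.

In step 3, the algorithm **LinHop** minimises the number of training mistakes over the linear rules

$$j\mapsto\operatorname{sgn}\Big(\sum_{\sigma_s>\rho}w_s\psi_s(j)-v(j)\Big).$$

This minimisation need not be efficient. The algorithm **PolyHop** instead fits a polynomial of bounded degree in $v(j)$ and the leading $\psi_s(j)$ by least absolute deviations, which is a linear program. Its details are given in the proof of Theorem 3.

Both algorithms have radius two. The prediction for $i\to j$ uses only the draws of $i$, the draws of the targets that they reach, and the draws of $j$. This is at most $k^2+2k$ labels, and $k=n^{o(1)}$ in both cases.

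## 5 Link classification analysis

### 5.1 Complexity measures

We define $\Psi=\Psi_{t,u}(y)$ as the least number of edges mislabeled by a score rule. It is at most $\Psi_{\rm out}$, and at most its counterpart $\Psi_{\rm in}$ for targets. It is also at most the error of every linear separator in the $(t,u)$ plane.

Let $c(r,\alpha)$ be the infimum of the constants $c$ with the following property. For every $\varepsilon>0$, some algorithm of radius $r$ with $Q\le n^{1+\alpha}$ satisfies $\mathbb E\,m_A\le c\Psi+\varepsilon|E|$ on all sufficiently large labeled graphs.

### 5.2 Active setting

We begin with lower bounds. They hold regardless of running time.

**Theorem 1.** *Fix $r\ge1$. For each row below there are random labeled graphs, with $n$ arbitrarily large, that always satisfy the stated conditions on $|E|$ and $\Psi$, and on which every algorithm of the stated kind obeys the stated bound.*

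| | Algorithm | $\lvert E\rvert$ at least | $\Psi$ | $\mathbb E\,m_A$ at least |
|---|---|---|---|---|
| (a) | radius $1$ | $n^2/4$ | $0$ | $(\lvert E\rvert-Q)/8$ |
| (b) | radius $r$ | $n^{1+1/(2r+2)}$ | $\le\lvert E\rvert/4$ | $(\lvert E\rvert-Q)/2$ |
| (c) | blind, radius $r$ | $n^{1+1/(4r+3)}$ | $o(\lvert E\rvert)$ | $(\lvert E\rvert-Q)/2$ |
| (d) | radius $r$ | $n(\ln n)^{1/(6r+6)}$ | $o(\lvert E\rvert)$ | $(\lvert E\rvert-Q)/2$ |

A classifier of constant radius that uses $n^{1+o(1)}$ labels thus needs two hops, non-local knowledge of the topology, and superlinearly many queries. Even then it loses a factor two. This factor is achievable on every graph.

**Theorem 2.** *For every directed graph and every labeling, LinHop with suitable parameters asks $n\exp\big(O(\sqrt{\log n}\,\log\log n)\big)$ queries and satisfies*

$$\mathbb E\,m_{\rm LinHop}\le2\Psi+O(|E|/\log n).$$

**Theorem 3.** *Fix $\alpha,\varepsilon\in(0,1)$. For every sufficiently large directed graph and every labeling, PolyHop runs in polynomial time, asks at most $n^{1+\alpha}$ queries, and satisfies*

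$$\mathbb E\,m_{\rm PolyHop}\le2\Psi+\varepsilon|E|.$$

In running times we treat real arithmetic and singular value decompositions as exact. For large radii, a standard argument removes the factor two.

**Fact 2.** *For every integer $h\ge1$, an algorithm of radius $2h-1$ asks $O(n^{1+1/h}\log^3n)$ queries and makes at most $\Psi+O(|E|/\log n)$ mistakes in expectation.*

**Corollary 1.** *Let $0<\alpha<1$. Then $c(1,\alpha)=\infty$, $c(r,\alpha)=2$ for $2\le r<\frac1{2\alpha}-1$, and $c(r,\alpha)=1$ for $r\ge\frac2\alpha+1$.*

## 6 Conclusion

With one feature, reading labels locally is free. With two features and $n^{1+o(1)}$ labels, it costs exactly a factor two, and in the worst case no constant number of hops does better than two. Our bounds are asymptotic, and we make no experimental claims.

Two gaps remain. The number of queries per node needed at radius two lies between a power of $\log n$ and $\exp(O(\sqrt{\log n}\log\log n))$. The radius at which the ratio falls from two to one is located only within a factor of about four.

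## References

[1] D. Angluin. Local and global properties in networks of processors. STOC, 1980.

[2] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS, 2010.

[3] B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.

[4] N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella. A correlation clustering approach to link classification in signed networks. COLT, 2012.

[5] D. Coppersmith, L. Fleischer, A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. SODA, 2006.

[6] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[7] P. Erdős. Graph theory and probability. Canad. J. Math., 1959.

[8] S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. Electron. J. Probab., 2006.

[9] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.

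[10] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.

[11] G. Le Falher, N. Cesa-Bianchi, C. Gentile, F. Vitale. On the troll-trust model for edge sign prediction in social networks. AISTATS, 2017.

[12] G. Le Falher, F. Vitale. Even trolls are useful: efficient link classification in signed networks. arXiv:1602.08986, 2016.

[13] J. Leskovec, D. Huttenlocher, J. Kleinberg. Predicting positive and negative links in online social networks. WWW, 2010.

[14] S. Schmid, J. Suomela. Exploiting locality in distributed SDN control. HotSDN, 2013.

[15] I. Tomon. Robust (rainbow) subdivisions and simplicial cycles. Advances in Combinatorics, 2024.

## A Proofs

We use two classical results.

**Uniform convergence** [6]. For a class of VC dimension at most $N$ and $k$ independent examples, the expected largest difference between training error and true error is $O(\sqrt{N/k})$. The signs of the functions in a linear space of dimension $N$ form such a class.

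**Graphs of large girth** (the deletion method of [7]). For fixed $g\ge3$ and all large $N$, some bipartite graph on $N$ nodes has at least $N^{1+1/g}$ edges and no cycle of length at most $g$.

### Proof of Fact 1

List the $d=d(j)$ edges entering $j$ in the order of their sources. On the $x$-th edge, $dM=x-du(j)-\frac12$. Hence $\operatorname{sgn}M$ is negative exactly on the first $du(j)$ edges. The rule $y^*$ is also negative on an initial segment, say of length $x^*$. The two rules differ on $|du(j)-x^*|$ edges.

The true labeling has exactly $du(j)$ negative edges entering $j$, so $y^*$ makes at least $|du(j)-x^*|$ mistakes there. Summing over $j$ and applying the triangle inequality gives (i).

The values $dM$ are distinct elements of $\mathbb Z+\frac12$. The interval $[-d\delta,d\delta]$ contains none of them if $d\delta<\frac12$, and at most $2d\delta+1\le4d\delta$ otherwise. This gives (ii). ∎

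### Proof of Lemma 1

Let $T=K/3$ and $\Phi(H)=|H|^{1-\beta}/\nu(H)$. In this proof we regard $H$ as undirected. Let $W$ be its random walk operator and $\pi(z)=\deg(z)/(2|H|)$ its stationary distribution. Means and norms are taken with respect to $\pi$. Put $\delta_z=\mathbf 1_z/\pi(z)$, and let $e(S)$ count the edges inside a node set $S$.

*Construction.* The *candidates* of $H$ are the following nonempty node sets:

- the complements of single nodes;
- the superlevel sets of $\max(W^\tau\delta_z,W^{\tau+1}\delta_z)$, for all nodes $z$ and $0\le\tau<T$.

Start with $H$ equal to the set of all remaining edges. While some candidate $S$ satisfies $e(S)^{1-\beta}/|S|>\Phi(H)$, replace $H$ by its edges inside $S$. Each replacement increases $\Phi$ and decreases $\nu$. When none is possible, output $H$, remove its edges, and repeat. This takes polynomial time.

*Total size.* If $m$ edges remain when the search for $H$ starts, then $\Phi(H)\ge m^{1-\beta}/(2n)$. Thus $\nu(H)\le2n|H|m^{\beta-1}$. Since $x^{\beta-1}$ is decreasing,

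$$\sum_H\nu(H)\le2n\sum_{x=1}^{|E|}x^{\beta-1}\le2n|E|^\beta/\beta .$$

*Candidates retain few edges.* Fix an output piece and write $\nu=\nu(H)$. Deleting a node of degree at most $|H|/\nu$ would decrease $|H|$ without decreasing $|H|/\nu$, and so would increase $\Phi$. All degrees therefore exceed $|H|/\nu$, which gives $|S|/\nu\le2\pi(S)$ for every $S$.

Let $X,Y$ be the endpoints of a uniform edge, in random order. Every candidate $S$ satisfies

$$\Pr(X,Y\in S)=\frac{e(S)}{|H|}\le\Big(\frac{|S|}{\nu}\Big)^{1/(1-\beta)}\le\Big(\frac{|S|}{\nu}\Big)^{1+\beta}\le4\pi(S)^{1+\beta}.\tag{1}$$

*One step of the walk.* Let $f=W^\tau\delta_z$ with $\tau<T$. It is nonnegative with mean $1$, so $N=\|f\|^2\ge1$. The function $h=\max(f,Wf)$ has mean at most $2$, and $\|h\|^2\le2N$. Let $g=h\cdot\mathbf 1\{h>\sqrt N\}$. Since $h(X)h(Y)\le g(X)g(Y)+\sqrt N\,(h(X)+h(Y))$,

$$\|Wf\|^2=\mathbb E\big[f(X)\,Wf(Y)\big]\le\mathbb E\big[g(X)g(Y)\big]+4\sqrt N .$$

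Every nonempty set $S=\{g^2>x\}$ with $x\ge0$ is a candidate, and $\pi(S)\le2/\sqrt N$ by Markov's inequality. By (1), $\Pr(X,Y\in S)\le8N^{-\beta/2}\pi(S)$. Integrating over $x$ gives

$$\mathbb E\min(g(X),g(Y))^2\le8N^{-\beta/2}\|g\|^2\le16N^{1-\beta/2}.$$

Also $\mathbb E\max(g(X),g(Y))^2\le4N$. The Cauchy–Schwarz inequality yields $\mathbb E[g(X)g(Y)]\le8N^{1-\beta/4}$, and therefore

$$\|Wf\|^2\le12N^{1-\beta/4}.\tag{2}$$

*Counting singular values.* Initially $\|\delta_z\|^2=1/\pi(z)\le2n^2$. Iterating (2),

$$\ln\|W^T\delta_z\|^2\le(1-\beta/4)^T\ln(2n^2)+\frac4\beta\ln12\le\frac{11}\beta .$$

The functions $\sqrt{\pi(z)}\,\delta_z$ form an orthonormal basis, and $W$ is self-adjoint. Hence

$$\operatorname{tr}W^{2T}=\sum_z\pi(z)\|W^T\delta_z\|^2\le e^{11/\beta}.$$

The positive singular values of $P$ are eigenvalues of $W$, with multiplicity. At most $e^{11/\beta}\rho^{-2T}$ of them exceed $\rho$. This is at most $\rho^{-3T}$, because $T\ge4/\beta$ and $\rho\le e^{-3}$. ∎

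### Proof of Lemma 2

This is the Rademacher–Menshov argument. The dyadic intervals of the ordered sources form $L$ partitions, and each initial segment is a disjoint union of at most $L$ of these intervals. By Cauchy–Schwarz,

$$\Delta_\rho(j)^2\le L\sum_I\big((P-P_\rho)\mathbf 1_I(j)\big)^2,$$

where $I$ ranges over the intervals of all $L$ partitions. We have $\|P-P_\rho\|\le\rho$ and $\sum_I\|\mathbf 1_I\|^2=L$. Thus $\mathbb E_H\Delta_\rho^2\le L^2\rho^2$. ∎

### Proof of Theorem 1

(a) Take all edges from one half of the nodes to the other half, and give each node an independent fair bit. With probability $\frac12$, make an edge negative when the OR of its two bits is $1$. Otherwise use the AND. Both labelings are score rules, so $\Psi=0$.

Fix an edge $e$. Consider the events "OR is used and both bits of $e$ are $0$" and "AND is used and both bits of $e$ are $1$". Each has probability $\frac18$, and they give $e$ opposite labels. Under either event, the labels adjacent to $e$ are independent fair signs. The query set is independent of the labels, so an unqueried edge is misclassified with probability at least $\frac18$.

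For the other parts, let $F$ be a bipartite graph on $N$ nodes with at least $N^{1+1/g}$ edges and no cycle of length at most $g$. Direct its edges from one side to the other. If $g\ge2r'+2$, the edges within distance $r'$ of any edge form a tree.

(b) Take $g=2r+2$ and $G=F$. Give the nodes independent fair signs $x_i$, and let $y_{i\to j}=x_ix_j$. On a tree these labels are independent and uniform. Each unqueried edge is therefore misclassified with probability $\frac12$.

The pair $(x_i,x_j)$ divides the edges into four classes. After flipping the smallest class, three classes have one sign and the fourth has the other. Such a labeling is a score rule, so $\Psi\le|E|/4$.

In (c) and (d), give the edges $e$ of $F$ independent fair bits $\xi_e$. The graph $G$ will be a cover of $F$, and the copies of $e$ are negative exactly when $\xi_e=1$. Each node of $G$ will have a level $\lambda\in\{0,\dots,q-1\}$ such that:

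- the level increases by $\xi_e$ modulo $q$ along every copy of $e$;
- when $\xi_e=1$, the source levels of the copies of $e$ are equidistributed.

The scores $a=-\lambda$ and $b=\lambda$ then err only on negative edges that leave level $q-1$. Hence $\Psi\le|E|/q$.

(c) Take $g=4r+2$, $q=\lceil\ln N\rceil$, and independent uniform shifts $s_z\in\mathbb Z_q$ for the nodes $z$ of $F$. The nodes of $G$ are the pairs $(z,x)$ with $x\in\mathbb Z_q$, and the level of $(z,x)$ is $x-s_z$. The copies of $e=(i\to j)$ are

$$(i,x)\to(j,x+\zeta_e),\qquad\text{where }\zeta_e=\xi_e+s_j-s_i .$$

Here $n=qN$ and $|E|\ge nN^{1/g}\ge n^{1+1/(g+1)}$.

Fix $e$ and $x$, and let $U$ be the tree formed by the edges within distance $2r$ of $e$. The corresponding neighbourhood of the copy leaving $(i,x)$ is determined by $(\zeta_{e'})_{e'\in U}$, and it contains no other copy of $e$. Because $U$ is a tree, the shifts make these values independent of $\xi$.

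For a blind algorithm, the decision to query this copy, and the prediction if it is not queried, depend only on these values, on the bits $\xi_{e'}$ with $e'\ne e$, and on the algorithm's random bits. They are independent of $\xi_e$, so the prediction is wrong with probability $\frac12$.

(d) Take $g=2r+2$ and $q=N$. The nodes of $G$ are the pairs $(z,x)$ with $x\in\mathbb Z_q^{E(F)}$, and the level of $(z,x)$ is $\langle\xi,x\rangle$ modulo $q$. The copies of $e=(i\to j)$ are $(i,x)\to(j,x+\mathbf 1_e)$.

This graph does not depend on $\xi$, and no two copies of $e$ are within distance $r$. Each unqueried edge is again misclassified with probability $\frac12$. Finally, $\ln n\le N^3$, so $|E|/n\ge N^{1/g}\ge(\ln n)^{1/(3g)}$. ∎

### Proof of Theorem 2

Set $\beta=\ln\ln n/\sqrt{\ln n}$, $\rho=L^{-2}$ and $k=L^2\rho^{-K}$. Then $K=O(\sqrt{\log n})$. By Lemma 1, the number of queries is at most

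$$k\sum_H\nu(H)\le n\exp\big(O(\sqrt{\log n}\,\log\log n)\big).$$

Let $y^*$ be an optimal score rule, and let $\Psi_H$ count its mistakes on $H$, so that $\sum_H\Psi_H=\Psi$. Fix a piece and condition on the draws of the targets.

The rule $j\mapsto\operatorname{sgn}(P_\rho f_i(j)-v(j))$ is available to source $i$. Its argument differs from $M(i,j)$ by at most

$$\delta(j)=\Delta_\rho(j)+|\widehat u(j)-u(j)| .$$

It can therefore disagree with $\operatorname{sgn}M$ only where $|M(i,j)|\le\delta(j)$. Since $\delta(j)$ does not depend on $i$, Fact 1 shows that these rules together mislabel a fraction at most $2\Psi_H/|H|+4\,\mathbb E_H\delta$ of the piece.

Each source minimises its training error, on $k$ independent draws, over a class of VC dimension at most $\rho^{-K}+1$. By uniform convergence, its expected error rate exceeds that of the rule above by $O(1/L)$.

Now average over the draws of the targets. Lemma 2 and the bound $\mathbb E|\widehat u(j)-u(j)|\le1/(2\sqrt k)$ give $\mathbb E\,\mathbb E_H\delta=O(1/L)$. The expected number of mistakes on $H$ is thus at most $2\Psi_H+O(|H|/L)$. Summing over the pieces completes the proof. ∎

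### Proof of Theorem 3

Let $\eta=\varepsilon/10$. By the Weierstrass theorem there is a polynomial $p$, of degree $D=D(\varepsilon)$, such that $|p|\le1$ on $[-2,2]$ and $|p(x)-\operatorname{sgn}x|\le\eta$ for $\eta\le|x|\le2$. Below, constants may depend on $\alpha$ and $\varepsilon$.

*The algorithm.* Take $\beta=\alpha/4$, so that $K=O(\log\log n)$. Set

$$\rho=L^{-2},\qquad\rho_h=\rho^{(K+1)^{h-1}}\quad(1\le h\le D).$$

These thresholds satisfy

$$\prod_{h'<h}\rho_{h'}^{-K}=\rho/\rho_h .\tag{3}$$

In each piece, let $B_h(j)=\big(\sum_{\sigma_s>\rho_h}\psi_s(j)^2\big)^{1/2}$. Call $j$ *heavy* if $B_h(j)>\rho_h^{-K}$ for some $h$. This depends only on the topology. Lemma 1 gives $\mathbb E_HB_h^2\le\rho_h^{-K}$. By Markov's inequality, a fraction at most $D\rho$ of the edges enter heavy targets.

Let $\mathcal F$ be the space of functions that vanish on heavy targets and agree elsewhere with a polynomial of degree at most $D$ in $v$ and the $\psi_s$ with $\sigma_s>\rho_D$. Its dimension is at most

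$$N=(\rho_D^{-K}+2)^D=\exp\big((\log\log n)^{O(1)}\big)=n^{o(1)} .$$

Take $k=NL^2$. Each source $i$ finds $F\in\mathcal F$ minimising the sum of $|y_{i\to j}-F(j)|$ over its draws. It then chooses $\theta\in[-1,1]$ minimising the training mistakes of $\operatorname{sgn}(F-\theta)$, and predicts with this rule. All steps take polynomial time. The number of queries is $O(kn^{1+\alpha/2})$, which is at most $n^{1+\alpha}$ for large $n$.

*Reduction to approximation.* We follow [10]. Condition on the draws of the targets, and fix any $F_i\in\mathcal F$. For a uniform $\theta\in[-1,1]$, the rule $\operatorname{sgn}(F-\theta)$ errs on an example with probability at most $\frac12|y-F|$. The training error of source $i$ is thus at most half of the training $L_1$ loss of $F$, and hence at most half of that of $F_i$.

Take expectations, apply uniform convergence, and average over the sources. The expected error rate on $H$ is at most

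$$\tfrac12\,\mathbb E_H\big|y_{i\to j}-F_i(j)\big|+O(1/L).\tag{4}$$

*Choosing $F_i$.* Since $\kappa\in[0,1]$ and $v\in[0,\frac32]$, we have $|\kappa-v|\le2$. Expand

$$p(\kappa-v)=\sum_{l=0}^Dc_l(v)\,\kappa^l ,$$

where $c_l$ has degree at most $D-l$ and $|c_l(v)|=O(1)$.

An approximation to $\kappa$ may be very large on a few edges, so we cannot simply take its powers. We use a more accurate approximation for each successive factor. Let $g_h(i,j)=P_{\rho_h}f_i(j)$. Define $F_i(j)=0$ for heavy $j$, and otherwise

$$F_i(j)=\sum_{l=0}^Dc_l(v(j))\prod_{h=1}^lg_h(i,j).$$

Then $F_i\in\mathcal F$. Since $\|f_i\|\le1$, the Cauchy–Schwarz and Bessel inequalities give $|g_h(i,j)|\le B_h(j)$. For a target that is not heavy, telescoping and (3) yield

$$\Big|\prod_{h\le l}g_h-\kappa^l\Big|\le\sum_{h\le l}|g_1\cdots g_{h-1}|\,|g_h-\kappa|\le\sum_{h\le D}\frac{\rho}{\rho_h}\Delta_{\rho_h}(j).$$

By Lemma 2, the right side has mean at most $DL\rho=D/L$. Adding the contribution of the heavy targets,

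$$\mathbb E_H\big|F_i(j)-p(\kappa-v)\big|=O(1/L).\tag{5}$$

Next, $\kappa-v=M-(\widehat u-u)$. Hence $|p(\kappa-v)-\operatorname{sgn}M|\le\eta$ unless $|M|\le\eta+|\widehat u-u|$, and this difference never exceeds $2$. By Fact 1(ii), after averaging over the draws of the targets,

$$\tfrac12\,\mathbb E\,\mathbb E_H\big|p(\kappa-v)-\operatorname{sgn}M\big|\le\frac\eta2+4\eta+\frac2{\sqrt k}.\tag{6}$$

Fact 1(i) gives $\frac12\mathbb E_H|y-\operatorname{sgn}M|\le2\Psi_H/|H|$, with $\Psi_H$ as in the previous proof. Together with (4), (5) and (6), this bounds the expected number of mistakes on $H$ by $2\Psi_H+(5\eta+O(1/L))|H|$. For large $n$, the sum over the pieces is at most $2\Psi+\varepsilon|E|$. ∎

### Proof of Fact 2

Work in the split graph, which has at most $2n$ nodes. Pick a remaining node, and let $S_x$ be the ball of radius $x$ around it in the remaining graph. Some $x<h$ satisfies $|S_{x+1}|\le(2n)^{1/h}|S_x|$. Make the remaining edges that touch $S_x$, if any, into a piece. Delete $S_x$ and repeat.

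Any two edges of a piece are within distance $2h-1$, and $\sum_H\nu(H)\le(2n)^{1+1/h}$.

On a piece, a score rule is determined by an ordering of the numbers $a_i$ and $-b_j$. There are at most $\nu(H)!$ such labelings, so their VC dimension is at most $\nu(H)L$. Query $\nu(H)L^3$ independent uniform edges of $H$, and use the score rule with the fewest training mistakes. Uniform convergence gives the claim. ∎

### Proof of Corollary 1

Theorem 1(a) gives $c(1,\alpha)=\infty$, since $n^{1+\alpha}=o(n^2)$.

Theorem 3 gives $c(r,\alpha)\le2$ for $r\ge2$. If $r<\frac1{2\alpha}-1$, then $Q=o(|E|)$ in Theorem 1(b). Every algorithm of radius $r$ then makes at least $(\frac12-o(1))|E|$ expected mistakes on some labeling with $\Psi\le|E|/4$. Hence $c(r,\alpha)\ge2$.

Fact 2 with $h=\lfloor1/\alpha\rfloor+1$ gives $c(r,\alpha)\le1$ for $r\ge\frac2\alpha+1$. Conversely, uniformly random labels on a balanced complete bipartite graph have $\Psi\le|E|/2$ and force $(|E|-Q)/2$ expected mistakes. Hence $c(r,\alpha)\ge1$. ∎
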